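# A Short Proof of a Size-One Theorem for Heteroskedasticity and Autocorrelation Robust Tests, with an Application to Trend Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Pötscher and Preinerstorfer (2019), which provides a condition under which a robust F-type test has size one for every critical value. The proof bounds the acceptance probability by a multiple of a ratio of second moments. It uses neither an auxiliary covariance model nor the theory of concentration spaces. The same ratio yields the necessary and sufficient condition for size control, and a Taylor expansion leads to the results on trend testing.

## 1 Introduction

The null rejection probability of tests such as those of Newey and West (1987), Andrews (1991), or Kiefer et al. (2000) can lie far above the nominal level. For the uncorrected F-test, the effect of strongly correlated errors was studied by Krämer (1989) and Krämer et al. (1990). Preinerstorfer and Pötscher (2016), henceforth PP16, developed a finite-sample theory for the corrected tests, which Preinerstorfer (2017) applied to prewhitened estimators. That theory is built on concentration spaces, the column spaces of singular limits of admissible covariance matrices. Pötscher and Preinerstorfer (2018), henceforth PP18, then gave sufficient conditions for size control in terms of a related collection $\mathbb J$ of subspaces.

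The central result of Pötscher and Preinerstorfer (2019), henceforth PP19, is their Theorem 3.1: if a member of $\mathbb J$ lies in the span of the regressors, the size equals one for every critical value. Their proof constructs a second covariance model whose concentration spaces are the members of $\mathbb J$, shows that both models give the same rejection probabilities, and then invokes the theory of PP16. We know of no other proof of the general theorem.

In the present paper we prove that theorem, under the same assumptions, from two elementary observations. First, by equivariance, the test can accept only if the least squares estimation error is at most a fixed multiple of the length of the residual vector. Second, a Gaussian vector is unlikely to be shorter than one with a much smaller second moment, however the two are correlated. Together they give an explicit bound on the acceptance probability, and the hypothesis of the theorem makes the infimum of this bound zero.

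The intuition that the denominator of the statistic collapses while the numerator does not is known. It is worked out for the location model, by weak convergence, in Section 3.1 of PP16. Our contribution is to turn it into one inequality valid for all covariance matrices. The same approach gives the characterization of size control without PP18, and the trend results without the analysis of spectral measures and differencing operators in that paper.

Section 2 sets up the problem, Section 3 states the results on size, and Section 4 applies them to trends. The proofs are in the appendices and use no result from the papers cited above. The proof of the main theorem consists of Lemma A.1 and the three steps that follow it.

## 2 Framework

### 2.1 The model and basic notation

Let $\mathbf Y=X\beta+\mathbf U$, where $X$ is a nonrandom $n\times k$ matrix of rank $k$, $1\le k<n$, and $\mathbf U\sim N(0,\sigma^2\Sigma)$. Here $0<\sigma^2<\infty$, and $\Sigma$ belongs to a *covariance model* $\mathfrak C$, a nonempty set of symmetric positive definite matrices. We write $P_{\mu,A}$ for the law $N(\mu,A)$. The null hypothesis is $R\beta=r$, with $R$ a $q\times k$ matrix of rank $q\geq1$. Put

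$$
\mathfrak M=\operatorname{span}(X),\qquad \mathfrak M_0=\{X\beta:R\beta=r\},\qquad \mathcal L=\{X\beta:R\beta=0\}.
$$

The space $\mathcal L$ is called $\mathfrak M_0^{lin}$ in PP19. Vectors carry the Euclidean norm and matrices the spectral norm.

Let $\Pi$ and $Q$ be the orthogonal projections onto $\mathcal L^\perp$ and $\mathfrak M^\perp$, respectively, and let $B=R(X'X)^{-1}X'$. Thus $Q\mathbf U$ is the least squares residual vector, and $B\mathbf U$ is the error of the least squares estimator of $R\beta$. Since $BX=R$ and $QX=0$,

$$
B\Pi=B,\qquad Q\Pi=Q,\qquad \mathfrak M\cap\ker B=\mathcal L. \tag{1}
$$

### 2.2 The class of test statistics

The following is Assumption 1 of PP19.

**Assumption 1.** There are a closed Lebesgue null set $N\subseteq\mathbb R^n$ and continuous maps $\check\beta$ and $\check\Omega$ on $\mathbb R^n\setminus N$, taking values in $\mathbb R^k$ and in the symmetric $q\times q$ matrices, respectively. The matrix $\check\Omega$ is nonsingular almost everywhere. For all $y\notin N$, $\delta\ne0$, and $\theta\in\mathbb R^k$, we have $\delta y+X\theta\notin N$ and

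$$
\check\beta(\delta y+X\theta)=\delta\check\beta(y)+\theta,\qquad \check\Omega(\delta y+X\theta)=\delta^2\check\Omega(y).
$$

Let $N^*$ be the null set $N\cup\{y\notin N:\det\check\Omega(y)=0\}$. The *nonsphericity-corrected F-type statistic* is

$$
T(y)=(R\check\beta(y)-r)'\,\check\Omega^{-1}(y)\,(R\check\beta(y)-r)\qquad\text{for }y\notin N^*,
$$

with $T=0$ on $N^*$. If $N=\emptyset$, continuity and compactness allow us to define finite constants $a,b\ge0$ by

$$
a=\max_{u\in\mathfrak M^\perp,\ \|u\|=1}\|R\check\beta(u)\|,\qquad b^2=\max_{u\in\mathfrak M^\perp,\ \|u\|=1}\|\check\Omega(u)\|. \tag{2}
$$

For the least squares estimator, $a=0$. The next condition, Assumption 2 of PP19, is needed only for Theorem 3.5 and its application.

**Assumption 2.** For each nonzero $v\in\mathbb R^q$, we have $v'\check\Omega^{-1}(y)v\ne0$ for almost all $y\notin N^*$.

## 3 Results on the size of F-type tests

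### 3.1 General covariance models

**Definition 3.1** (PP18). Let $\mathcal L(\Sigma)=\Pi\Sigma\Pi/\|\Pi\Sigma\Pi\|$. The collection $\mathbb J(\mathcal L,\mathfrak C)$ consists of the spaces $\operatorname{span}(\bar\Sigma)$, where $\bar\Sigma$ lies in the closure of $\{\mathcal L(\Sigma):\Sigma\in\mathfrak C\}$ and has rank less than $n-\dim\mathcal L$.

For a nonnegative definite $\Sigma$ with $B\Sigma B'\neq0$, and in particular for every positive definite $\Sigma$, set

$$
\eta(\Sigma)=\left(\frac{\operatorname{tr}(Q\Sigma Q)}{\|B\Sigma B'\|}\right)^{1/2}.
$$

For $q=1$, the square of $\eta$ is the expected residual sum of squares divided by the variance of the least squares estimator of $R\beta$.

Part 2 of the following theorem is Theorem 3.1 of PP19. Part 1 is the inequality from which we derive it.

**Theorem 3.1.** *Let Assumption 1 hold with $N=\emptyset$, and let $\check\Omega$ be nonnegative definite everywhere. Fix any $\mu_0\in\mathfrak M_0$ and $\sigma^2\in(0,\infty)$.*

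1. *For all positive definite $\Sigma$ and all $C>0$,*
$$
P_{\mu_0,\sigma^2\Sigma}(T<C)\le 2\,(a+b\sqrt C)\,\eta(\Sigma). \tag{3}
$$

2. *Let $\mathfrak C$ be a covariance model such that some $\mathcal S\in\mathbb J(\mathcal L,\mathfrak C)$ is contained in $\operatorname{span}(X)$. Then, for every real $C$,*
$$
\sup_{\Sigma\in\mathfrak C}P_{\mu_0,\sigma^2\Sigma}(T\ge C)=1.
$$

**Remark 3.2.** (i) The order of (3) in $\eta$ cannot be improved. Take $X=(1,0)'$, $R=1$, $r=0$, $\check\beta(y)=y_1$, $\check\Omega(y)=y_2^2$, and $\Sigma=\operatorname{diag}(1,\varepsilon^2)$ with $\varepsilon>0$. The two sides of (3) are then $(2/\pi)\arctan(\varepsilon\sqrt C)$ and $2\varepsilon\sqrt C$.

(ii) The condition $N=\emptyset$ serves only to make $a$ and $b$ finite. The same proof covers nonempty $N$, provided $\check\Omega$ is nonnegative definite off $N$ and the two functions in (2) are bounded on the unit vectors of $\mathfrak M^\perp\setminus N$.

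The equivalence of (a) and (b) below is Corollary 3.3 of PP19, where sufficiency is imported from PP18. Condition (c) expresses the criterion without reference to $\mathbb J$.

**Corollary 3.3.** *Let $T$ be as in Theorem 3.1, and suppose $N^*=\operatorname{span}(X)$. For any covariance model $\mathfrak C$, the following are equivalent:*

*(a) For each $\alpha\in(0,1)$ there is a real $C$ such that $P_{\mu_0,\sigma^2\Sigma}(T\ge C)\le\alpha$ for all $\mu_0\in\mathfrak M_0$, $\sigma^2\in(0,\infty)$, and $\Sigma\in\mathfrak C$.*

*(b) No member of $\mathbb J(\mathcal L,\mathfrak C)$ is contained in $\operatorname{span}(X)$.*

*(c) $\inf_{\Sigma\in\mathfrak C}\eta(\Sigma)>0$.*

### 3.2 Stationary autocorrelated errors

Let $\mathfrak F$ be a set of spectral densities on $[-\pi,\pi]$, each normalized to have integral one. Write $\Sigma(f)$ for the $n\times n$ correlation matrix belonging to $f$. Let $\mathfrak F_{\mathrm{AR}(2)}$ be the set of normalized spectral densities of stationary autoregressions of order at most two. Let $\mathfrak F^{ext}_{\mathrm{AR}(2)}$ consist of the densities $cf+(1-c)/(2\pi)$ with $f\in\mathfrak F_{\mathrm{AR}(2)}$ and $0\le c\le1$.

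As in PP18, $E_{n,s}(\gamma)$ denotes the $n\times2$ matrix whose $j$-th row is $(j^s\cos j\gamma,\ j^s\sin j\gamma)$, and $\rho(\gamma)$ is the least integer $s\ge0$ with $\operatorname{span}(E_{n,s}(\gamma))\not\subseteq\mathcal L$. Such an $s$ exists because, with $\iota$ the imaginary unit, the vectors $(j^se^{\iota j\gamma})_{j=1}^n$, $0\le s<n$, span $\mathbb C^n$ by Vandermonde's determinant. The relevant condition on the design is

$$
\operatorname{span}\big(E_{n,\rho(\gamma)}(\gamma)\big)\subseteq\operatorname{span}(X). \tag{4}
$$

The next two results are the size statements of Theorems 3.10 and 3.12 of PP19. In both, $\mu_0\in\mathfrak M_0$, $\sigma^2\in(0,\infty)$, and $C\in\mathbb R$ are arbitrary.

**Theorem 3.4.** *Let $T$ be as in Theorem 3.1 and let $\mathfrak F\supseteq\mathfrak F_{\mathrm{AR}(2)}$. If (4) holds for some $\gamma\in[0,\pi]$, then*

$$
\sup_{f\in\mathfrak F}P_{\mu_0,\sigma^2\Sigma(f)}(T\ge C)=1.
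$$

**Theorem 3.5.** *Let Assumptions 1 and 2 hold, let $\mathfrak F\supseteq\mathfrak F^{ext}_{\mathrm{AR}(2)}$, and let $\gamma\in[0,\pi]$ satisfy (4). Write $E=E_{n,\rho(\gamma)}(\gamma)$. For independent $\mathbf G\sim N(0,I_n)$ and $\mathbf x\sim N(0,I_2)$, define, almost surely,*

$$
\xi=(BE\mathbf x)'\,\check\Omega^{-1}(\mathbf G)\,BE\mathbf x .
$$

*Then*

$$
P_{0,I_n}(\check\Omega\text{ is nonnegative definite})\le\Pr(\xi\ge0)\le\sup_{f\in\mathfrak F}P_{\mu_0,\sigma^2\Sigma(f)}(T\ge C).
$$

The middle term is the constant $K(\gamma)$ of PP19.

## 4 Consequences for tests on deterministic trends

**Corollary 4.1.** *Suppose that one of the following holds.*

1. *(Polynomial trend.) For $i=1,\dots,k_F$, the $i$-th column of $X$ is $(1^{i-1},\dots,n^{i-1})'$, and one of the first $k_F$ columns of $R$ is nonzero.*
2. *(Cyclical trend.) The first two columns of $X$ form $E_{n,0}(\omega)$ for some $\omega\in(0,\pi)$, and one of the first two columns of $R$ is nonzero.*

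*Then (4) holds with $\gamma=0$ or $\gamma=\omega$, respectively. Hence Theorems 3.4 and 3.5 apply under their conditions on $T$ and $\mathfrak F$.*

In particular, this recovers the size-one results for trends in Theorems 5.1 and 5.12 of PP19. Section 5 of that paper discusses which commonly used trend tests satisfy the assumptions.

## A Appendix: Proofs and an auxiliary result for Section 3.1

We start with an anti-concentration estimate of a standard kind.

**Lemma A.1.** *Let $\mathbf V$ and $\mathbf W$ be jointly Gaussian vectors with mean zero and $\operatorname{Cov}(\mathbf V)\neq0$. For every $t\ge0$,*

$$
\Pr\big(\|\mathbf V\|\le t\|\mathbf W\|\big)\le 2t\left(\frac{\mathbb E\|\mathbf W\|^2}{\|\operatorname{Cov}(\mathbf V)\|}\right)^{1/2}.
$$

**Proof:** Rescale both vectors by the same factor so that $\|\operatorname{Cov}(\mathbf V)\|=1$. Put $\varepsilon=t(\mathbb E\|\mathbf W\|^2)^{1/2}$. We may assume $\varepsilon\le1/2$, since the claim is otherwise trivial.

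The coordinate $\mathbf g$ of $\mathbf V$ along a leading unit eigenvector of $\operatorname{Cov}(\mathbf V)$ is standard normal, and $|\mathbf g|\le\|\mathbf V\|$. Regression on $\mathbf g$ gives $\mathbf W=\mathbf g w+\mathbf W_0$, with $w$ nonrandom and $\mathbf W_0$ independent of $\mathbf g$. As $\mathbb E\|\mathbf W\|^2=\|w\|^2+\mathbb E\|\mathbf W_0\|^2$, both $t\|w\|$ and $t\,\mathbb E\|\mathbf W_0\|$ are at most $\varepsilon$.

The event in question therefore implies $|\mathbf g|\le|\mathbf g|/2+t\|\mathbf W_0\|$, that is, $|\mathbf g|\le2t\|\mathbf W_0\|$. Since $\Pr(|\mathbf g|\le x)\le x$ for $x\geq0$, conditioning on $\mathbf W_0$ bounds its probability by $2t\,\mathbb E\|\mathbf W_0\|\le2\varepsilon$. ∎

**Proof of Theorem 3.1:**

*Step 1: A pointwise inequality.* Write $\mu_0=X\beta_0$, and let $y=\mu_0+z$ lie outside the null set $N^*\cup\mathfrak M$. Then $Qz\neq0$ and $y=Qz+X(\beta_0+(X'X)^{-1}X'z)$. Assumption 1 gives

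$$
R\check\beta(y)-r=Bz+R\check\beta(Qz),\qquad \check\Omega(y)=\check\Omega(Qz). \tag{5}
$$

By homogeneity and (2), $\|R\check\beta(Qz)\|\le a\|Qz\|$ and $\|\check\Omega(y)\|\le b^2\|Qz\|^2$. Since $\check\Omega(y)$ is positive definite, we also have $\|R\check\beta(y)-r\|^2\le T(y)\|\check\Omega(y)\|$. Hence

$$
\|Bz\|\le\big(a+b\sqrt{T(y)}\big)\|Qz\|. \tag{6}
$$

*Step 2: Proof of Part 1.* Let $\mathbf U\sim N(0,\sigma^2\Sigma)$. This vector has a density, so (6) holds almost surely for $z=\mathbf U$. Lemma A.1 yields

$$
P_{\mu_0,\sigma^2\Sigma}(T<C)\le\Pr\big(\|B\mathbf U\|\le(a+b\sqrt C)\|Q\mathbf U\|\big)\le2(a+b\sqrt C)\,\eta(\Sigma).
$$

*Step 3: Proof of Part 2.* Choose $\Sigma_m\in\mathfrak C$ with $\mathcal L(\Sigma_m)\to\bar\Sigma$ and $\operatorname{span}(\bar\Sigma)=\mathcal S$. The limit $\bar\Sigma$ is nonnegative definite with norm one, and $\{0\}\ne\mathcal S\subseteq\mathfrak M\cap\mathcal L^\perp$. Thus $Q\bar\Sigma=0$. By (1), $B\bar\Sigma\ne0$, and hence $B\bar\Sigma B'\ne0$. Again by (1), $\eta$ is unchanged when $\Sigma$ is replaced by a positive multiple of $\Pi\Sigma\Pi$. Therefore

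$$
\eta(\Sigma_m)=\eta(\mathcal L(\Sigma_m))\to\eta(\bar\Sigma)=0.
$$

Now (3) proves the claim for $C>0$. For $C\le0$ it holds because $T\ge0$. ∎

**Proof of Corollary 3.3:** Theorem 3.1 shows that (a) implies (b).

Suppose (c) fails, and choose $\Sigma_m\in\mathfrak C$ with $\eta(\Sigma_m)\to0$. The matrices $\mathcal L(\Sigma_m)$ have norm one, so along a subsequence they converge to a nonnegative definite $\bar\Sigma$. From

$$
\operatorname{tr}(Q\mathcal L(\Sigma_m)Q)\le\|B\|^2\eta(\Sigma_m)^2
$$

we obtain $Q\bar\Sigma=0$. Hence $\operatorname{span}(\bar\Sigma)$ lies in $\mathfrak M\cap\mathcal L^\perp$, a space of dimension $q<n-k+q=n-\dim\mathcal L$. It therefore belongs to $\mathbb J(\mathcal L,\mathfrak C)$, and (b) fails. Thus (b) implies (c).

Finally, assume (c). Since $N^*=\mathfrak M$, the continuous map $\check\Omega$ is positive definite on the unit sphere of $\mathfrak M^\perp$. Its eigenvalues there are consequently at least $d^2$ for some $d>0$. For $z\notin\mathfrak M$, (5) gives

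$$
d\sqrt{T(\mu_0+z)}\,\|Qz\|\le\|Bz\|+a\|Qz\|.
$$

For $C>(a/d)^2$, apply Lemma A.1 with $\mathbf V=Q\mathbf U$, $\mathbf W=B\mathbf U$, and $t=(d\sqrt C-a)^{-1}$. Using $\operatorname{tr}(B\Sigma B')\le q\|B\Sigma B'\|$ and $\operatorname{tr}(Q\Sigma Q)\le(n-k)\|Q\Sigma Q\|$, we get

$$
P_{\mu_0,\sigma^2\Sigma}(T\ge C)\le\frac{2\sqrt{q(n-k)}}{(d\sqrt C-a)\,\eta(\Sigma)}.
$$

Under (c), this tends to zero as $C\to\infty$, uniformly over the null hypothesis. This proves (a). ∎

### A.1 Some comments on the original proof

Along the sequence in Step 3, the projected and rescaled errors converge to a singular law carried by $\operatorname{span}(X)$. On that space $T$ is zero by convention and is discontinuous, so one cannot simply pass to the limit in the rejection probability. PP16 deals with this through a general concentration theorem and an analysis of the interior of a modified rejection region (Theorem 5.7, Lemma 5.15, and Corollary 5.17 there).

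Those results require positive definite covariance matrices, whereas $\mathcal L(\Sigma)$ is singular if $\mathcal L\ne\{0\}$. PP19 therefore adds to $\mathcal L(\Sigma)$ its smallest positive eigenvalue times $I_n-\Pi$. It then identifies the concentration spaces of the resulting model and transfers the rejection probabilities to it (Lemmata A.1 and A.3 there).

The proof above needs none of these steps. Probabilities are estimated for a fixed nonsingular $\Sigma$, and a limit is taken only in the explicit function $\eta$. What the two proofs share is the use of equivariance and of the fact that $B$ is injective on $\mathfrak M\cap\mathcal L^\perp$.

## B Appendix: Proofs and an auxiliary result for Sections 3.2 and 4

The following limit also occurs in the proof of Lemma B.1 of PP19, where it is derived from Appendix D of PP18. The idea of approximating a harmonic process of a nearby frequency by autoregressions comes from Lemma G.2 of PP16 and Lemma 3.8 of PP19. Here Taylor's formula takes the place of the differencing operators.

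**Lemma B.1.** *Let $\gamma\in[0,\pi]$ and $E=E_{n,\rho(\gamma)}(\gamma)$. There are $f_m\in\mathfrak F_{\mathrm{AR}(2)}$ and $\lambda_m>0$ such that $\lambda_m\Pi\Sigma(f_m)\Pi\to\Pi EE'\Pi$.*

**Proof:** Let $\mathcal K$ be the closure of the cone $\{\lambda\Pi\Sigma(f)\Pi:\lambda>0,\ f\in\mathfrak F_{\mathrm{AR}(2)}\}$. For real $\omega$ and $0<\phi<1$, the autoregression with coefficients $2\phi\cos\omega$ and $-\phi^2$ is stationary. Its autocorrelations satisfy the Yule–Walker equations

$$
c_0=1,\qquad c_1=\frac{2\phi\cos\omega}{1+\phi^2},\qquad c_j=2\phi\cos(\omega)\,c_{j-1}-\phi^2c_{j-2}\quad(j\ge2).
$$

By induction, $c_j\to\cos j\omega$ as $\phi\uparrow1$. Thus $\Pi\Gamma(\omega)\Pi\in\mathcal K$, where $\Gamma(\omega)=[\cos((j-l)\omega)]_{j,l=1}^n$.

Write $\rho=\rho(\gamma)$ and $e_s=(j^se^{\iota j\gamma})_{j=1}^n$. The real and imaginary parts of $e_s$ are the columns of $E_{n,s}(\gamma)$, so $\Pi e_s=0$ for $s<\rho$. For $h>0$, set

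$$
v_h=\frac{\rho!}{(\iota h)^\rho}\big(e^{\iota j(\gamma+h)}\big)_{j=1}^n=\sum_{s\ge0}\frac{\rho!}{s!}(\iota h)^{s-\rho}e_s .
$$

Then $\Pi v_h\to\Pi e_\rho$ as $h\downarrow0$. Equivalently, $\Pi Z_h\to\Pi E$ for $Z_h=(\operatorname{Re}v_h,\operatorname{Im}v_h)$. Since $Z_hZ_h'=(\rho!/h^\rho)^2\,\Gamma(\gamma+h)$, each $\Pi Z_hZ_h'\Pi$ belongs to $\mathcal K$. So does the limit $\Pi EE'\Pi$. ∎

**Proof of Theorem 3.4:** Let $E$ and $f_m$ be as in Lemma B.1. By the definition of $\rho(\gamma)$, we have $\Pi E\ne0$. Hence $\mathcal L(\Sigma(f_m))$ converges to a positive multiple of $\Pi EE'\Pi$, whose column space is $\mathcal S=\operatorname{span}(\Pi E)$. By (4), $\mathcal S\subseteq\mathfrak M\cap\mathcal L^\perp$, and so $\dim\mathcal S\le q<n-\dim\mathcal L$. Theorem 3.1 now applies to $\mathfrak C=\{\Sigma(f):f\in\mathfrak F\}$. ∎

**Proof of Theorem 3.5:** As in PP19, we add white noise to the autoregression. A direct computation then replaces the appeal to Theorem 5.19 of PP16.

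For nonnegative definite $A$, put $p(A)=P_{\mu_0,I_n+A}(T\ge C)$. This function is continuous by Scheffé's lemma. Assumption 1 gives

$$
T(\mu_0+\delta z+l)=T(\mu_0+z)\qquad\text{for all }z\in\mathbb R^n,\ \delta\ne0,\ l\in\mathcal L. \tag{7}
$$

If $\mathbf Z\sim N(0,A)$ is independent of $\mathbf G$, then $\mathbf G+\mathbf Z$ and $\mathbf G+\Pi\mathbf Z$ differ by an element of $\mathcal L$. Thus $p(A)=p(\Pi A\Pi)$.

Let $p^*$ denote the supremum in the theorem, take $f_m$ and $\lambda_m$ from Lemma B.1, and let $\tau>0$. The matrix $I_n+\tau^2\lambda_m\Sigma(f_m)$ is a positive multiple of $\Sigma(f)$ for some $f\in\mathfrak F^{ext}_{\mathrm{AR}(2)}$. By (7) and Lemma B.1,

$$
p^*\ge\lim_{m\to\infty}p\big(\tau^2\lambda_m\Sigma(f_m)\big)=p(\tau^2EE')=\Pr\big(T(\mu_0+\mathbf G+\tau E\mathbf x)\ge C\big).
$$

Since $E\mathbf x\in\mathfrak M$, equivariance shows that, almost surely,

$$
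T(\mu_0+\mathbf G+\tau E\mathbf x)=\big(R\check\beta(\mathbf G)+\tau BE\mathbf x\big)'\,\check\Omega^{-1}(\mathbf G)\,\big(R\check\beta(\mathbf G)+\tau BE\mathbf x\big).
$$

This is a polynomial of degree at most two in $\tau$, and the coefficient of $\tau^2$ is $\xi$. Letting $\tau\to\infty$, Fatou's lemma gives $p^*\ge\Pr(\xi>0)$.

By (1), (4), and the definition of $\rho(\gamma)$, we have $BE\ne0$, so $BE\mathbf x\neq0$ almost surely. Assumption 2 and independence then give $\Pr(\xi=0)=0$. This proves the second inequality of the theorem. The first holds because $\xi\ge0$ almost surely on the event that $\check\Omega(\mathbf G)$ is nonnegative definite. ∎

**Proof of Corollary 4.1:** The $i$-th column of $X$ lies in $\mathcal L$ exactly when the $i$-th column of $R$ vanishes. In the polynomial case this gives $\rho(0)\le k_F-1$, so $\operatorname{span}(E_{n,\rho(0)}(0))$ is spanned by a column of $X$. In the cyclical case it gives $\rho(\omega)=0$, and $E_{n,0}(\omega)$ consists of columns of $X$. ∎

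## References

Andrews, D. W. K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. *Econometrica* 59, 817–858.

Kiefer, N. M., Vogelsang, T. J. and Bunzel, H. (2000). Simple robust testing of regression hypotheses. *Econometrica* 68, 695–714.

Krämer, W. (1989). On the robustness of the F-test to autocorrelation among disturbances. *Economics Letters* 30, 37–40.

Krämer, W., Kiviet, J. and Breitung, J. (1990). The null distribution of the F-test in the linear regression model with autocorrelated disturbances. *Statistica* 50, 503–509.

Newey, W. K. and West, K. D. (1987). A simple, positive semi-definite, heteroskedasticity and autocorrelation consistent covariance matrix. *Econometrica* 55, 703–708.

Pötscher, B. M. and Preinerstorfer, D. (2018). Controlling the size of autocorrelation robust tests. *Journal of Econometrics* 207, 406–431. arXiv:1612.06127.

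Pötscher, B. M. and Preinerstorfer, D. (2019). Further results on size and power of heteroskedasticity and autocorrelation robust tests, with an application to trend testing. *Electronic Journal of Statistics* 13, 3893–3942. arXiv:1708.08688.

Preinerstorfer, D. (2017). Finite sample properties of tests based on prewhitened nonparametric covariance estimators. *Electronic Journal of Statistics* 11, 2097–2167. arXiv:1409.1419.

Preinerstorfer, D. and Pötscher, B. M. (2016). On size and power of heteroskedasticity and autocorrelation robust tests. *Econometric Theory* 32, 261–358. arXiv:1304.1383.
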